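# Critical Spacing for Navigation among Moving Convex Obstacles: Optimality of Hats and the Exception of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar point robot must advance in a given direction at every instant while avoiding finitely many slower obstacles. The obstacles are rigid similar copies of a smooth convex body $K$, with arbitrary orientations and with diameters at most one. Matveev, Hoy and Savkin proved that the task is feasible if certain regions in front of the obstacles, called extended hats, stay free. We determine the least sufficient spacing up to constant factors, for every $K$, as the obstacle-to-robot speed ratio $\xi$ tends to zero. With a line-of-sight sensor, the hat criterion has the optimal order for every shape. Even knowledge of the whole future does not improve this order, unless $K$ has constant width. For constant width, and in particular for disks, a robot that sees the current scene without occlusion needs spacing of order only $\xi^3$ instead of $\xi^2$, and no controller achieves a smaller order.

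## 1. Introduction

A guarantee of progress through a dynamic scene is useful only if the scene is allowed to be reasonably dense. So it matters how much of the free space required by a navigation law is needed for the task itself, and how much is owed to the law or its sensor.

Velocity obstacles [6] and inevitable collision states [7] mainly address safety. Guarantees of progress have been obtained for several feedback and predictive schemes under geometric assumptions on the scene; see [3, 8, 14]. Our starting point is the work of Matveev, Hoy and Savkin [12]. Their reactive law uses a panoramic line-of-sight sensor. It keeps the robot's velocity at an acute angle to the desired direction, provided that no obstacle enters the *extended hat* of another. For disks of diameter at most one, this amounts to spacing of about $\xi^2$, where $\xi$ is the speed ratio. An example with long segments in [12] shows that their law can fail in tight scenes. We know of no earlier result that compares the hat criterion with the capabilities of arbitrary controllers.

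This paper makes the comparison for rigid obstacles similar to a given smooth convex body, with small $\xi$. We construct a wall in which small obstacles steer any forward-moving robot into the hat of a large one. If the body is not of constant width, the wall works with spacing almost equal to the depth of the hat. The reason is that such a body can be turned so that its leftmost and rightmost points have different ordinates, and then it deflects the robot sideways.

For constant width, these two points are level in every orientation, and the wall needs spacing of order $\xi^3$. A new navigation law shows that this order is correct. The law must see obstacles hidden behind other ones, and a second construction shows that this need cannot be removed.

The closest work on impossibility is that of Karaman and Frazzoli [9]. They study paths of bounded slope in random static forests by means of shadow regions. The trap in front of a single obstacle used below is such a shadow. We instead treat worst-case scenes with prescribed spacing. Our chains of blocking relations resemble the dual paths of Lipschitz percolation [5]. Placing an obstacle after observing the controller is a standard device in online navigation [13], and our opaque fence is a simple relative of the dense forests built from equidistributed sequences [1]. The navigation law alternates between a line and obstacle boundaries, as the Bug algorithms do [11], but its line is attached to the moving obstacles.

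Section 2 states the problem. Section 3 presents the two counterexamples, and Section 4 presents the navigation law. Section 5 derives the critical spacing, Section 6 treats special shapes, and Section 7 concludes. All proofs are in Appendices A–C.

We use the following notation.

- $\langle\cdot,\cdot\rangle$ and $|\cdot|$: the Euclidean inner product and norm;
- $a^x,a^y$: the coordinates of a point $a$;
- $n(\theta)=(\cos\theta,\sin\theta)$ and $T(\theta)=(-\sin\theta,\cos\theta)$;
- $A\asymp B$: the ratio $A/B$ lies between two positive constants.

## 2. Problem Setup

Let $K\subset\mathbb R^2$ be a convex body with smooth boundary, diameter $1$ and inradius $\iota$. Fix speeds $0<v_o<v$, and put $\xi=v_o/v$.

A *scene* is a finite family of closed obstacles $O_j(t)$, $t\ge0$. Each is a similar copy of $K$, with reflections permitted, and has diameter $d_j\le1$. It moves smoothly as a rigid body, and none of its points is faster than $v_o$. The scene *has spacing* $L$ if any two obstacles are always at least $L$ apart. At $t=0$, all obstacles lie in the half-plane $x\ge D$. The number $D\ge1$ is fixed, and none of our bounds depends on it.

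A *trajectory* is a Lipschitz path $p(t)=(x(t),y(t))$ with $p(0)=0$ and $|\dot p|\le v$. Inequalities for derivatives are understood almost everywhere. As in [12], the objective is

$$
p(t)\notin\bigcup_jO_j(t)\quad\text{for all }t\ge0,\qquad \dot x\ge\eta\quad\text{for some }\eta>0. \tag{1}
$$

The *panorama* at a point gives, for each direction, the distance to the nearest obstacle in that direction.

**Definition 1.** Given $K,v,v_o,L$, a *controller* assigns a nonempty set of trajectories to each scene with spacing $L$. It *succeeds* if all these trajectories satisfy (1). We distinguish three classes.

- A *clairvoyant* controller is subject to no further restriction.
- A *causal* controller gives the same trajectories on $[0,t_*]$ for any two scenes that coincide on $[0,t_*]$.
- A *line-of-sight* controller has the following property. Suppose that $p$ is assigned to one scene and that, for every $t\le t_*$, a second scene has the same panoramas in a neighborhood of $p(t)$. Then $p|_{[0,t_*]}$ extends to a trajectory assigned to the second scene.

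The *critical spacings* $L_{\rm cl}$, $L_{\rm ca}$, $L_{\rm los}$ are the infima of those $L>0$ for which a controller of the respective class succeeds.

The last class contains panoramic laws with unlimited memory, as well as discontinuous panoramic feedbacks with Filippov solutions. Clearly $L_{\rm cl}\le L_{\rm ca}\le L_{\rm los}$.

Two characteristics of $K$ govern these quantities. Let $h(\theta)=\max_{a\in K}\langle a,n(\theta)\rangle$ and $\delta=\arctan\xi$. The *hat depth* is

$$
H=\max_\theta\left[\frac{h(\theta-\delta)+h(\theta+\delta)}{2\cos\delta}-h(\theta)\right]. \tag{2}
$$

The support lines with normals $n(\theta\pm\delta)$ meet at a vertex. The bracket in (2) is the distance from this vertex to the support line with normal $n(\theta)$.

The *obliquity* $\psi\in[0,\pi/2)$ is the largest angle between $n$ and $a_+-a_-$, where $n$ is a unit vector and $a_\pm\in\partial K$ have outer normals $\pm n$. It vanishes exactly when $K$ has constant width (see Appendix C).

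Finally, we recall the known sufficient condition. The *$\beta$-hat* of an obstacle is the region between the obstacle and its support lines with normals $n(\pi\pm\beta)$. Its two straight sides run from the vertex to the farthest contact points. The *extended $\beta$-hat* adds the two sectors swept by these sides when they turn outwards about the vertex through the angle $2\beta$.

**Theorem 2.1** ([12, Theorem 5.1], for one class of obstacles). *Suppose that the following hold for $\beta=\arcsin\xi$ and for some $\beta=\beta^\star\in(\arcsin\xi,\pi/2)$: no obstacle ever meets the extended $\beta$-hat of another, and the robot starts outside all $\beta$-hats. Then the panoramic feedback of [12], with any constant enlargement angle in $(\arcsin\xi,\beta^\star)$, ensures (1).*

In terms of the hat depth, this gives the following.

**Corollary 1.** *If $\xi\le0.4$, then $L_{\rm los}\le100H$.*

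## 3. Counterexamples

In both constructions, all obstacles translate with the common velocity $(-v_o,0)$. So the resulting lower bounds persist in any wider class of scenes, for example with deforming obstacles. Put

$$
\gamma=\iota\,\sin^2\frac{\psi+\delta}{2}.
$$

### 3.1 A wall that stops every controller

**Theorem 3.1.** *Let $0<\xi<1$ and $0<d<H/(2\xi)$. There is a scene with obstacle diameters $1$ and $d$ and spacing $\min\{\gamma d,\,H-2\xi d\}$ in which every trajectory with $\dot x\ge0$ hits an obstacle. In particular,*

$$
L_{\rm cl}\ge\frac{\gamma}{\gamma+2\xi}\,H. \tag{3}
$$

If $\psi>0$, the factor of $H$ in (3) is $1-O(\xi)$ as $\xi\to0$. If $\psi=0$, it is of order $\xi$.

### 3.2 A fence that hides an obstacle

For the sensor of [12], the lower bound has order $H$ even when $\psi=0$.

**Theorem 3.2.** *There is $c_\iota>0$, depending only on $\iota$, such that $L_{\rm los}\ge c_\iota H$ for all $\xi\in(0,1)$.*

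The proofs of Theorems 3.1 and 3.2 are given in Appendix A.

## 4. The Navigation Algorithm

In this section, $\partial K$ has positive curvature. Let $R$ and $R/\kappa$ be its largest and smallest radii of curvature. We choose the time unit so that $v=2$, and put

$$
\mu=4\kappa\xi,\quad w=2\kappa^2\mu,\quad W=9\kappa^2,\quad r_*=16\kappa w,\quad \alpha=\psi+12\kappa\mu,\quad \varepsilon=\tfrac14\min\{L,1\}.
$$

The *body* $B_j(t)$ is the closed $\varepsilon$-neighborhood of $O_j(t)$. The robot may touch the bodies but will not enter their interiors. Let $q_j(\theta,t)$ be the point of $\partial B_j(t)$ with outer normal $n(\theta)$, and let $r_j=Rd_j+\varepsilon$.

A body is *small* if $r_j<r_*$, and *large* otherwise. A small body is given the trigger distance $\ell_j=15\kappa\alpha^2r_j$. A large body is given the *marker*

$$
c_j(t)=q_j(\pi,t)+(2w,0),
$$

which lies just to the right of its leftmost point.

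The controller maintains an auxiliary ordinate $g$. The *lane point* is $m=(x,g)$, where $x$ is the robot's abscissa. The robot coincides with $m$ except during the hops described below. The *window* is the rectangle

$$
[x,x+W]\times[g-w,g+w].
$$

The leftmost marker in the window is the *leader*. The window is *clear* if there is no leader or the leader lies on its top or bottom side.

After an initial maneuver, the robot alternates between cruises and bypasses. Hops take place within cruises.

- *Start.* Move with velocity $(1,-1)$ until the window is clear.

- *Cruise.* Put $\dot x=1$, except during hops, and steer $g$ as follows.
  - **(L1)** If there is no leader, put $\dot g=0$ until one appears.
  - **(L2)** If the leader $c$ is on the top or bottom side, keep $g-c^y$ constant until the leader changes.
  - **(L3)** Otherwise, put $\dot g=-2\mu$ until the window is clear.

  The cruise ends when $m$ next reaches a large body.

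- *Hop over a small body.* A hop begins at a time $t_0$ when the distance from $m$ to a small body $B_j$ falls to $\ell_j$. It ends when this distance first reaches $2\ell_j$. Suppose that $g(t_0)\ge q_j^y(\pi,t_0)$; otherwise use the mirror rule and pass underneath. The *roof* is the curve
  $$
  Q(s,t)=q_j(\bar s,t)+r_j(s-\bar s)T(\bar s),\qquad s\in\mathbb R,
  $$
  where $\bar s$ is the point of $[\alpha,\pi-\alpha]$ nearest to $s$. It is an upper arc of $\partial B_j$ continued by two steep tangent rays, so it is the graph of a concave function on $\mathbb R$. Choose $s_0$ with $Q^x(s_0,t_0)=x(t_0)$, and put
  $$
  s(t)=s_0-\frac{t-t_0}{r_j},\qquad x(t)=Q^x(s(t),t),\qquad y(t)=\max\{g(t),Q^y(s(t),t)\}. \tag{4}
  $$
  Meanwhile $g$ continues to obey (L1)–(L3). The lane point may pass through $B_j$.

- *Bypass of a large body.* Let the cruise end at $m=q_j(\theta_0,t_0)$ with $\theta_0\in[0,\pi]$; otherwise use the mirror rule. Put
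  $$
  p(t)=m(t)=q_j(\theta(t),t),\qquad \theta(t)=\theta_0-\frac{t-t_0}{r_j}. \tag{5}
  $$
  Begin a new cruise at the first instant when $\theta\le\pi/3$ and the window is clear.

Thus small bodies never displace the lane. The lane, in turn, keeps away from the leftmost point of the next large body.

**Theorem 4.1.** *Let $\partial K$ have positive curvature, and let $\xi\le\xi_0:=10^{-4}\kappa^{-3}$. Consider a scene with spacing $L>0$, and suppose that one of the following holds:*

**a)** *$\psi\le\xi_0$ and $L\ge12800\,\kappa^5\,\xi\,(\psi+48\kappa^2\xi)^2$;*

**b)** *all obstacles have diameters $d_j\ge256\,\kappa^4\xi$.*

*Then the above law is causal and defines a trajectory for all $t\ge0$, with finitely many switches on each bounded time interval. This trajectory satisfies (1) with $\eta=2\kappa v_o$.*

The proof is given in Appendix B. In case b), the spacing may be arbitrarily small.

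**Remark 1.** **i)** The law uses only the obstacles within distance $9\kappa^2+3$ of the robot, but it uses them even when they are occluded.

**ii)** Obstacle velocities need not be measured. The constructed path can serve as a guide, in the spirit of [10]. Put $p(t)=(t,0)$ for $t<0$, and let the robot follow $p(t-\varepsilon/4)+(\varepsilon/4,0)$. This point is within $3\varepsilon/4$ of $p(t)$, so it also satisfies (1). Its velocity is determined by past positions of the obstacles.

## 5. Main Results

Together, the preceding bounds give the order of all three critical spacings.

**Theorem 5.1.** *Fix a convex body $K$ with smooth boundary and diameter one. For all sufficiently small $\xi$, the following hold with constants depending only on $K$.*

**a)** *If $K$ is not of constant width, then*
$$
(1-O(\xi))\,H\le L_{\rm cl}\le L_{\rm ca}\le L_{\rm los}\le100H.
$$

**b)** *If $K$ is of constant width, then*
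$$
L_{\rm los}\asymp H\asymp\xi^2,\qquad L_{\rm cl}\asymp L_{\rm ca}\asymp\xi^3.
$$

In both cases, knowledge of the future is worth at most a constant factor over knowledge of the present. For positive curvature, the next theorem describes the transition between a) and b).

**Theorem 5.2.** *Let $\partial K$ have positive curvature, and let $\kappa,\xi_0$ be as in Section 4. For $\xi\le\xi_0^2$,*

$$
L_{\rm cl}\asymp L_{\rm ca}\asymp\min\{\xi^2,\ \xi^3+\psi^2\xi\},
$$

*with constants depending only on $\kappa$.*

The proofs of these theorems and of Corollary 1 are given in Appendix C.

## 6. Illustrations for Special Shapes

### 6.1 Disks

Here $\psi=0$, $\iota=1/2$, $\kappa=1$ and $H=\frac12(\sqrt{1+\xi^2}-1)$. The distance criterion of [12, Section 6.1] requires spacing greater than

$$
\frac12\left(\sqrt{\frac{1+3\xi^2}{1-\xi^2}}-1\right)=(1+o(1))\,\xi^2 .
$$

By Theorem 3.2, no law with the same sensor improves the exponent. Without occlusion, Theorems 3.1 and 4.1 give, as $\xi\to0$,

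$$
\left(\tfrac1{64}-o(1)\right)\xi^3\le L_{\rm cl}\le L_{\rm ca}\le3\cdot10^7\,\xi^3. \tag{6}
$$

The remaining need for spacing comes from the disparity of sizes. Let $\xi\le10^{-4}$, and confine the diameters to $[d,1]$. If $d\ge256\xi$, then any positive spacing suffices for a causal controller, by Theorem 4.1 b). If $d\le\xi/5$, then some scene with positive spacing defeats every controller, by Theorem 3.1. So the critical size ratio has order $\xi$.

### 6.2 Ellipses

Let the axes have ratio $1-\lambda$, where $0<\lambda\le1/2$. Then $\kappa\le8$ and $\tan\psi=\frac{1-(1-\lambda)^2}{2(1-\lambda)}$, so $\psi\asymp\lambda$. For small $\xi$, Theorem 5.2 gives

$$
L_{\rm cl}\asymp L_{\rm ca}\asymp
\begin{cases}
\xi^3,&\lambda\le\xi,\\
\lambda^2\xi,&\xi\le\lambda\le\sqrt\xi,\\
\xi^2,&\lambda\ge\sqrt\xi.
\end{cases}
$$

A flattening of order $\sqrt\xi$ already removes the whole advantage of the disk.

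### 6.3 Cigar-shaped obstacles

Suppose that $\partial K$ contains a segment of length $l>0$, as a smoothed cigar does. Then $K$ is not of constant width, and $l\xi/2\le H\le\xi/2$ by (7) and (8) below. All three critical spacings have order $\xi$.

## 7. Summary

For slow rigid obstacles of a common smooth convex shape, the hat criterion of [12] gives the right order of spacing, with one exception. The order can be improved if and only if the shape has constant width and the controller is not confined to line of sight. The gain is then a factor of order $\xi$.

The constants in (6) are far apart, so the cubic law is an asymptotic statement and not yet a practical tuning rule. The positive result is proved for rigid motions only. The lower bounds concern the pointwise objective (1), and do not exclude progress on average by a robot that sometimes retreats.

## References

1. F. Adiceam. How far can you see in a forest? *International Mathematics Research Notices*, 2016.
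2. G. D. Chakerian and H. Groemer. Convex bodies of constant width. In *Convexity and Its Applications*, Birkhäuser, 1983.
3. A. Dahlin and Y. Karayiannidis. Autonomous navigation with convergence guarantees in complex dynamic environments. *Automatica* 173, 112026, 2025.
4. W. Blaschke. *Kreis und Kugel*. Veit, 1916.
5. N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow. Lipschitz percolation. *Electronic Communications in Probability* 15, 2010.
6. P. Fiorini and Z. Shiller. Motion planning in dynamic environments using velocity obstacles. *International Journal of Robotics Research* 17, 1998.
7. T. Fraichard and H. Asama. Inevitable collision states: a step towards safer robots? *Advanced Robotics* 18, 2004.
8. M. Hoy, A. S. Matveev and A. V. Savkin. Algorithms for collision-free navigation of mobile robots in complex cluttered environments: a survey. *Robotica* 33, 2015.
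9. S. Karaman and E. Frazzoli. High-speed flight in an ergodic forest. arXiv:1202.0253, 2012.
10. N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
11. V. J. Lumelsky and A. A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica* 2, 1987.
12. A. S. Matveev, M. C. Hoy and A. V. Savkin. Reactive kinematic navigation among moving and deforming obstacles with global proofs. arXiv:1403.4929, 2014 (our numbering follows this version). See also: A globally converging algorithm for reactive robot navigation among moving and deforming obstacles. *Automatica* 54, 2015.
13. C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.
14. A. V. Savkin and C. Wang. Seeking a path through the crowd: robot navigation in unknown dynamic environments with moving obstacles based on an integrated environment representation. *Robotics and Autonomous Systems* 62, 2014.
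15. H. Weyl. Über die Gleichverteilung von Zahlen mod. Eins. *Mathematische Annalen* 77, 1916.

## Appendix A. Proofs of Theorems 3.1 and 3.2

We first rewrite the hat depth. Let $s$ be arc length on $\partial K$, and let $\vartheta(s)$ be the angle of the outer normal. Take $a\in\partial K$ with normal $n(\theta)$. Integration of the unit tangent gives

$$
h(\theta\pm\delta)-\langle a,n(\theta\pm\delta)\rangle=\int\sin(\delta-|\vartheta-\theta|)\,ds,
$$

where the integral is over the arc between $a$ and a point with normal $n(\theta\pm\delta)$. Adding the two identities, we get

$$
H=\max_\theta\frac1{2\cos\delta}\int_{|\vartheta(s)-\theta|\le\delta}\sin\bigl(\delta-|\vartheta(s)-\theta|\bigr)\,ds>0. \tag{7}
$$

In the rest of this appendix, we use the coordinates $X=x+v_ot$ and $y$, in which the obstacles are at rest. If $\dot x\ge0$, then $\dot X\ge v_o$ and $|\dot y|\le v$. So the trajectory traces the whole graph $y=Y(X)$, $X\ge0$, of a $(1/\xi)$-Lipschitz function with $Y(0)=0$. We call such graphs *admissible*.

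Rotate $K$ so that the maximum in (2) is attained at $\theta=\pi$. A translate $P$ of this copy is a *plug*. Its *vertex* $V$ is the intersection of its support lines with normals $n(\pi\mp\delta)$. These lines have directions $(\xi,\pm1)$. Choosing a contact point $b_\pm\in P$ on each, we have

$$
P\subset\{X\ge V^x+H\},\qquad b_\pm=V+u_\pm(\xi,\pm1),\qquad u_\pm\ge H/\xi,\qquad u_++u_-\le1. \tag{8}
$$

The last inequality holds because $P$ has diameter one. Hence $H\le\xi/2$. Also, $P$ meets the horizontal line through $V$.

Let $\Gamma=\{(X,y):|X|\le\xi y\}$. For obstacles $A$ and $B$, write $A\to B$ if $b-a\in\Gamma$ for some $a\in A$ and $b\in B$. This relation is preserved by scaling and by reflection in a vertical line.

**Lemma A.1.** *Let $A\to B$, where both obstacles lie in $\{X\ge0\}$ and are disjoint from an admissible graph. If $A$ lies above the graph, then so does $B$.*

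*Proof:* We have $Y(b^x)\le Y(a^x)+|b^x-a^x|/\xi<a^y+(b^y-a^y)=b^y$. Since $B$ is connected and misses the graph, all of it lies above. ∎

The next lemma shows that a chain of arrows can lead downwards.

**Lemma A.2.** *There are a congruent copy $K'$ of $K$ and a vector $e$ with $e^x>0>e^y$ such that $K'\to K'+e$ and the sets $K'+ke$, $k\in\mathbb Z$, are pairwise at least $\gamma$ apart.*

*Proof:* Take $n,a_+,a_-$ that realize $\psi$. Put $z=a_+-a_-$ and $\varphi=(\psi+\delta)/2\in(0,\pi/2)$. The width of $K$ in the direction $n$ is $\langle z,n\rangle$, so $|z|\ge2\iota$. Reflect and rotate $K$ so that $z$ has polar angle $-\varphi$ and $n$ has polar angle $\psi-\varphi$. Call the result $K'$.

The unit vector $u=(\sin\delta,\cos\delta)$ belongs to $\Gamma$. Its angle with $n$ is $\pi/2-\delta-\psi+\varphi=\pi/2-\varphi$. Put $e=z+(\iota\sin\varphi)u$. Then $e^x>0$ and $e^y\le(\iota-|z|)\sin\varphi<0$.

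Next, $(a_-+e)-a_+=(\iota\sin\varphi)u\in\Gamma$, which gives $K'\to K'+e$. Finally, $\langle e,n\rangle=\langle z,n\rangle+\iota\sin^2\varphi$. So the projections of the translates on the direction $n$ are separated by gaps of length $\gamma$. ∎

**PROOF OF THEOREM 3.1.** A *flight* is the sequence of obstacles $d(K'+ke)$, $0\le k\le k_0$. We choose $k_0$ so that its axis-parallel bounding box has height at least $2$. The first obstacle touches the top and left sides of this box, and the last touches the bottom and right sides.

Stack many such boxes in one vertical strip of the same width, with vertical gaps $2d$. Reflect every second flight in the axis of the strip. Read from the top, the flights descend alternately to the right and to the left.

Consider a gap where the upper flight ends on the right side of the strip. The lower flight then begins on that side. Let $A$ be the last obstacle of the upper flight, and let $A'$ be the first obstacle of the lower one. Each touches the right side at a point within $2d$ of the horizontal midline of the gap.

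Add a plug $P$ whose vertex $V$ lies on this midline, at distance $2\xi d$ to the left of the right side. Each of the two touching points has the form $a=V+(2\xi d,\sigma)$ with $|\sigma|\le2d$. By (8), $u_\pm>2d$, and so

$$
b_+-a=\bigl(\xi(u_+-2d),\,u_+-\sigma\bigr)\in\Gamma,\qquad a-b_-=\bigl(-\xi(u_--2d),\,u_-+\sigma\bigr)\in\Gamma.
$$

Hence $A\to P\to A'$. At the other gaps, use the mirror construction on the left side. All obstacles now form one chain of arrows, from the first obstacle of the top flight to the last obstacle of the bottom flight.

We check the spacing. Obstacles in one flight are at least $\gamma d$ apart. Different flights are at least $2d\ge\gamma d$ apart. By (8), every plug lies outside the strip, at distance at least $H-2\xi d$ from it. This also separates plugs on opposite sides. Plugs on the same side meet midlines that are at least $4$ apart, so their distance is at least $2$.

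Place the wall in a strip $D\le X\le D'$, where $D'$ does not depend on the number of flights. Use enough flights that the first obstacle of the chain can be put above $y=D'/\xi$ and the last below $y=-D'/\xi$. Every admissible graph satisfies $|Y|\le D'/\xi$ on $[0,D']$. So it passes below the first obstacle and above the last. By Lemma A.1, it cannot miss all obstacles of the chain.

The choice $d=H/(\gamma+2\xi)$ gives (3). ∎

**PROOF OF THEOREM 3.2.** Let $\|\cdot\|$ denote the distance to the nearest integer. By Weyl's theorem [15], the values at positive integers of a quadratic polynomial with irrational leading coefficient are dense modulo one. Hence the open sets

$$
\bigl\{(a,b)\in(\mathbb R/\mathbb Z)^2:\ \|\sqrt2k^2-ak-b\|<\iota/3\bigr\},\qquad k=1,2,\dots,
$$

cover the torus. By compactness, those with $k\le M$ cover it, for some $M=M(\iota)$. Put $d=H/(3M+2)$.

The *fence* consists of obstacles of diameter $d$ whose inscribed disks, of radius $\iota d$, are centered at the points

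$$
\bigl(D+3dk,\ 3d(\sqrt2k^2+i)\bigr),\qquad 1\le k\le M,\quad i\in\mathbb Z.
$$

We keep only the centers with $|y|\le D/\xi+2$. The centers are at least $3d$ apart, and each obstacle is within $d$ of its center. So the fence has spacing $d$ and lies in $D+2d\le X\le D+H-d$.

Consider any segment from the open set $G=\{X<D+d,\ |y|<D/\xi+1\}$ to the set $G'=\{X\ge D+H,\ |y|\le D/\xi+1\}$. Write its line as $y=a(X-D)+3db$. At the abscissa $D+3dk$, its ordinate is $3d(ak+b)$. By the choice of $M$, the segment meets one of the inscribed disks. Thus the fence hides $G'$ from all of $G$.

Suppose that a line-of-sight controller succeeds for spacing $d$. Take one of its trajectories in the scene consisting of the fence alone. It reaches the point $V=(D,Y(D))$ at some time $t_*$, and it stays in $G$ on $[0,t_*]$.

Form a second scene by adding the plug with vertex $V$. By (8), this plug lies in $G'$, so the spacing is still $d$. The panoramas on $G$ are unchanged. Hence the controller has a trajectory in the second scene that also passes through $V$.

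This trajectory satisfies (1), so it traces an admissible graph. By the Lipschitz bound, the graph passes on or below $b_+$ and on or above $b_-$. It therefore meets the segment $[b_-,b_+]$, which lies in the plug. This contradiction proves the theorem with $c_\iota=1/(3M+2)$. ∎

## Appendix B. Proof of Theorem 4.1

We use Blaschke's rolling theorem [4]. If the radii of curvature of a planar convex body lie in $[\rho_1,\rho_2]$, then at each boundary point the body contains the internally tangent disk of radius $\rho_1$ and is contained in the tangent disk of radius $\rho_2$. For $K$, this yields $1/2\le R\le\kappa/2$.

**Lemma B.1.** *The bodies are at least $L/2$ apart, and*

$$
\partial_\theta q_j=\rho\,T(\theta)\ \text{ with }\ r_j/\kappa\le\rho\le r_j\le\kappa,\qquad |\partial_tq_j|\le\mu,\qquad |q_j^y(0,t)-q_j^y(\pi,t)|\le2\psi r_j.
$$

*Proof:* Passing from $O_j$ to $B_j$ adds $\varepsilon n(\theta)$ to the support point and $\varepsilon$ to the radius of curvature. This gives the separation and the first formula. The last difference is at most $d_j\sin\psi\le2\psi r_j$.

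Let $\omega$ be the angular velocity of $O_j$. Comparing the velocities at the ends of a diameter gives $|\omega|d_j\le2v_o$. The velocity of the support point with a fixed normal differs from the material velocity at that point by at most $|\omega|Rd_j\le\kappa v_o$. Hence $|\partial_tq_j|\le(1+\kappa)v_o\le2\kappa v_o=\mu$. ∎

The assumption $\xi\le\xi_0$ gives $\kappa^2\mu\le4\cdot10^{-4}$ and $w\le8\cdot10^{-4}$. In case b), we have $r_j\ge d_j/2\ge128\kappa^4\xi=r_*$, so there are no small bodies. In case a), the condition on $L$ reads $L\ge100\kappa\alpha^2r_*$. Thus, whenever a small body $B_j$ exists,

$$
\kappa\alpha\le0.01,\qquad \ell_j<L/6,\qquad \ell_j<0.01. \tag{9}
$$

We first examine the window.

**Lemma B.2.** *Let $m$ move along a Lipschitz path outside the interiors of the large bodies, with $\dot x\ge\mu$.*

**a)** *No marker lies on the left side of the window. The abscissas of two markers in the window differ by more than $2w$. A marker can leave the window only through its top or bottom.*

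**b)** *If the leader stays in the window but is replaced, there is a first instant of replacement. At that instant, the new leader is on the top or bottom side.*

**c)** *If $\dot g\le-\mu-\nu$ for some $\nu>0$, there is a first instant when the window is clear, and it comes within time $2w/\nu$. The leader does not change before that instant.*

*Proof:* a) For a large body, $2w\le r_j/\kappa$, so the disk of radius $2w$ about its marker lies in the body. Hence markers are at least $2w$ from $m$ and at least $4w$ from each other. Within the window, this forces $c^x-x\ge\sqrt3w$, and it forces abscissas to differ by at least $2\sqrt3w$. Since $|\dot c|\le\mu\le\dot x$, the difference $c^x-x$ does not increase. This excludes exit through the right side.

b) The instants at which another marker $\tilde c$ is in the window with $\tilde c^x\le c^x$ form a closed set. By a), these are exactly the instants at which $c$ is not the leader. At the first of them, the new leader satisfies $x<\tilde c^x<c^x\le x+W$. If also $|\tilde c^y-g|<w$, it would have been in the window and to the left of $c$ slightly earlier.

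c) If the window is not clear initially, its leader has $|c^y-g|<w$. The difference $c^y-g$ grows at rate at least $\nu$. Within time $2w/\nu$, either $c$ reaches the top side or it is replaced as in b). The window first becomes clear at the earlier of these events. ∎

The next two lemmas concern a small body. We omit its index.

**Lemma B.3.** *At any fixed time, let $a$ be a point on or under the roof with $a^y\ge q^y(\pi)-\alpha r$. Then $\operatorname{dist}(a,B)<\ell$.*

*Proof:* Since $\psi\le\alpha$, Lemma B.1 gives $a^y\ge q^y(\theta)-3\alpha r$ for both $\theta=0$ and $\theta=\pi$. Also $a^y\le q^y(\pi/2)$ and $3\alpha r<r/\kappa$. By the rolling theorem, the horizontal line through $a$ meets $B$ in a chord. We may assume that $a\notin B$ and, by symmetry, that $a$ lies to the right of the right end $a'$ of this chord.

If $a^y\ge q^y(\alpha)$, then $a'=q(\theta)$ with $\alpha\le\theta\le\pi/2$. The roof descends strictly to the right of this point, so $a$ would be above the roof. Hence $a^y<q^y(\alpha)\le q^y(0)+\alpha r$, and $|a^y-q^y(0)|\le3\alpha r$.

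By concavity of the roof, $\langle a-q(\alpha),n(\alpha)\rangle\le0$. Therefore

$$
a^x\le q^x(\alpha)+\bigl(q^y(\alpha)-a^y\bigr)\tan\alpha\le q^x(0)+5\alpha^2r.
$$

The disk of radius $r/\kappa$ tangent at $q(0)$ lies in $B$, so $(a')^x\ge q^x(0)-(3\alpha r)^2\kappa/r$. Thus $|a-a'|\le14\kappa\alpha^2r<\ell$. ∎

**Lemma B.4.** *A hop lasts between $\ell/3$ and $4r$ time units, and $p=m$ at both of its ends. During the hop, $\mu\le\dot x\le1+\mu$ and $|\dot p|<2$. The robot stays outside the interior of $B$, and both $p$ and $m$ stay within $2\ell$ of $B$.*

*Proof:* By (4) and Lemma B.1, the velocity of $Q(s(t),t)$ is

$$
\lambda(\sin\bar s,-\cos\bar s)+\partial_tq(\bar s,t),\qquad 1/\kappa\le\lambda\le1.
$$

Hence $\dot x\ge\kappa^{-1}\sin\alpha-\mu\ge\mu$. Since $|\dot g|\le2\mu$, each coordinate of $p$ and of $m$ changes at rate at most $1+\mu$. So both speeds are less than $2$. The distance from $m$ to $B$ changes at rate less than $3$, which gives the lower bound on the duration.

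While the hop lasts, $x\le q^x(0,t)+2\ell$. Moreover, $q^x(\alpha,t)\ge q^x(0,t)-r\alpha^2/2$. If $s<\alpha$, it follows that

$$
r(\alpha-s)\sin\alpha\le2\ell+r\alpha^2/2,
$$

so $\alpha-s\le31\kappa\alpha\le0.31$. Similarly, $s\le\pi-\alpha+0.31$. Thus $s$ stays in an interval of length less than $4$, and the hop lasts less than $4r$.

The difference $g-q^y(\pi,t)$ is initially nonnegative and changes at rate at most $3\mu$. So it remains at least $-12\mu r\ge-\alpha r$. Whenever $Q^y\ge g$, Lemma B.3 therefore applies to both $m$ and $p=Q$, and their distances to $B$ are less than $\ell$. At all other times, $p=m$. This includes both ends of the hop, where $\operatorname{dist}(m,B)\ge\ell$. Finally, $p$ is always on or above the roof, so it is not interior to $B$. ∎

By (9), during a hop both $p$ and $m$ are more than $L/6$ from every other body. So a hop is interrupted neither by another hop nor by a bypass.

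**Lemma B.5.** *Let a cruise begin with a clear window. Then its steering rule switches only finitely many times. Whenever the window is not clear during the cruise, the leader satisfies $c^x-x>2w$.*

*Proof:* By Lemma B.4, $\mu\le\dot x\le1+\mu$ throughout the cruise, so Lemma B.2 applies. Once (L2) is in force, the leader stays in the window, and any new leader lies on the top or bottom side. So (L2) remains in force until the cruise ends. The leader's value of $c^x-x\in[0,W]$ never increases, and it drops by more than $2w$ at each change of leader. Hence there are finitely many changes.

Rule (L3) can therefore occur only once, directly after (L1). Its leader has just reached the boundary of the window, and is not on the top, bottom or left side. So initially $c^x-x=W$. By Lemma B.2 c) with $\nu=\mu$, this phase has a fixed leader and lasts at most $2w/\mu=4\kappa^2$. During it,

$$
c^x-x\ge9\kappa^2-(1+2\mu)\,4\kappa^2>2w. \qquad ∎
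$$

**Lemma B.6.** *Let a cruise of positive duration begin with a clear window and end on a large body. Then the ensuing bypass terminates, with $\theta\in[\pi/6,\pi/3]$, and lasts at least $\pi r_*/12$. During it, $\dot x\ge\mu$ and $|\dot p|<2$. The next cruise leaves the body immediately.*

*Proof:* We omit the index of the body and treat the case $\theta_0\in[0,\pi]$. When the cruising lane point is close to a large body, no hop is in progress. So $\dot m=(1,\dot g)$ with $|\dot g|\le2\mu$. If $q(\theta,t)$ is the nearest boundary point, the signed distance from $m$ to the body has derivative

$$
\langle\dot m-\partial_tq,\,n(\theta)\rangle\ge\cos\theta-3\mu. \tag{10}
$$

This distance is positive just before $t_0$ and zero at $t_0$. Hence $\cos\theta_0\le3\mu$, and so $\theta_0>5\pi/12$.

Suppose that $\theta_0\ge\pi/2$, and let $c$ be the marker of the body. We claim that $g-c^y\ge w$ at $t_0$. Otherwise $0\le g-c^y<w$, so $(c^x,g)$ is interior to the body. The point $m$ is then the left end of the horizontal chord through $(c^x,g)$. Thus $0<c^x-x\le2w$. By Lemma B.2 a), $c$ is the leader. The window is then not clear, which contradicts Lemma B.5.

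The claim gives

$$
w\le q^y(\theta_0)-q^y(\pi)=\int_{\theta_0}^{\pi}\rho\,|\cos\theta|\,d\theta\le\kappa\sin\theta_0,
$$

that is, $\sin\theta_0\ge2\kappa\mu$. Consequently, whether or not $\theta_0\ge\pi/2$, we have $\sin\theta\ge2\kappa\mu$ on $[\pi/6,\theta_0]$. By (5),

$$
\dot p=\frac\rho r(\sin\theta,-\cos\theta)+\partial_tq.
$$

So $|\dot p|\le1+\mu$ and $\dot x\ge\kappa^{-1}\sin\theta-\mu\ge\mu$ as long as $\theta\ge\pi/6$.

For $\theta\in[\pi/6,\pi/3]$, we also have

$$
\dot g\le-\frac1{2\kappa}+\mu\le-\mu-\frac1{4\kappa}.
$$

By Lemma B.2 c), the window becomes clear within time $8\kappa w\le r/2$ after $\theta$ reaches $\pi/3$. This is less than the time $\pi r/6$ needed to go on to $\pi/6$. So the bypass ends with $\theta\in[\pi/6,\pi/3]$, and it lasts at least $r(5\pi/12-\pi/3)\ge\pi r_*/12$. At its end, the right-hand side of (10) is positive, which proves the last assertion. ∎

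**PROOF OF THEOREM 4.1.** Initially all bodies lie in $x\ge3/4$. By Lemma B.2 c), the start maneuver lasts at most $2w/(1-\mu)<0.01$. Meanwhile the robot stays more than $1/2$ from every body. By (9), the first cruise thus begins with a clear window and with $m$ beyond all trigger distances. The same holds for a cruise that follows a bypass, since $m$ is then at least $L/2$ from every small body.

Lemmas B.4–B.6 now apply by induction to all cruises, hops and bypasses. There are finitely many bodies, so the durations of hops and bypasses have a common positive lower bound. Together with Lemma B.5, this shows that switching times do not accumulate. Hence the trajectory is defined for all $t\ge0$.

It is continuous and satisfies $|\dot p|<2=v$ and $\dot x\ge\mu=2\kappa v_o$. It never enters the interior of a body, so it stays at least $\varepsilon$ from every obstacle. Every rule and switching condition involves only present and past positions of the obstacles, so the law is causal. ∎

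## Appendix C. Proofs of Corollary 1 and Theorems 5.1 and 5.2

**PROOF OF COROLLARY 1.** Since $\xi\le0.4$, we have $\delta<\pi/8$. Let $\Lambda$ be the largest length of an arc of $\partial K$ whose normal angles lie in a closed interval of length $\delta$. By (7),

$$
H\ge\tfrac12\Lambda\sin(\delta/2)\ge0.248\,\Lambda\delta.
$$

Let $\beta\le2\delta$. The $\beta$-hat of an obstacle lies in the triangle spanned by its two straight sides. The base of this triangle lies in the obstacle and has length at most $\min\{1,4\Lambda\}$. The apex angle $\pi-2\beta$ is obtuse, so each side is shorter than the base. One base angle is at most $\beta$. Hence the triangle lies within distance $\min\{1,4\Lambda\}\sin\beta$ of the obstacle. This distance is less than $1\le D$, so the robot starts outside the hat.

Turning a side through $2\beta$ moves its points by at most $8\Lambda\beta$. So the extended hat lies within distance $12\Lambda\beta\le24\Lambda\delta<100H$ of the obstacle. Finally, $\sin2\delta=2\xi/(1+\xi^2)>\xi$. Thus Theorem 2.1 applies, with $\beta^\star=2\delta$, to every scene with spacing $100H$. ∎

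**PROOF OF THEOREM 5.2.** The radii of curvature of $\partial K$ lie in $[1/(2\kappa),\kappa/2]$. Substituting $ds=\rho\,d\vartheta$ in (7) gives

$$
\frac{\sqrt{1+\xi^2}-1}{2\kappa}\le H\le\frac\kappa2\left(\sqrt{1+\xi^2}-1\right). \tag{11}
$$

Also $1/(2\kappa)\le\iota\le1/2$, so $\gamma\asymp(\psi+\xi)^2$. The right-hand side of (3) is therefore of order

$$
\xi^2\min\{1,(\psi+\xi)^2/\xi\}\asymp\min\{\xi^2,\ \xi^3+\psi^2\xi\}.
$$

If $\psi\le\sqrt\xi$, then $\psi\le\xi_0$, and Theorem 4.1 a) gives a matching upper bound on $L_{\rm ca}$. If $\psi>\sqrt\xi$, the minimum equals $\xi^2$, and the upper bound follows from Corollary 1 and (11). ∎

**PROOF OF THEOREM 5.1.** We first recall why $\psi=0$ characterizes constant width; this is classical [2]. The width $h(\theta)+h(\theta+\pi)$ is a Lipschitz function of $\theta$. Its derivative is $\langle a_+-a_-,T(\theta)\rangle$ almost everywhere, where $a_\pm$ have normals $\pm n(\theta)$. So $\psi=0$ implies constant width. Conversely, a constant width equals the diameter $1$. Then $\langle a_+-a_-,n\rangle=1\ge|a_+-a_-|$, which forces $a_+-a_-=n$ and $\psi=0$.

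a) Here $\gamma\ge\iota\sin^2(\psi/2)>0$ for all $\xi$. The claim follows from (3) and Corollary 1.

b) The body lies in the unit disk centered at $a_-$, whose boundary passes through $a_+$. So the curvature of $\partial K$ is at least $1$ everywhere. By smoothness it is also bounded above, and $\kappa$ is finite. Now (11), Theorem 3.2 and Corollary 1 give $L_{\rm los}\asymp H\asymp\xi^2$. Theorem 5.2 with $\psi=0$ gives $L_{\rm cl}\asymp L_{\rm ca}\asymp\xi^3$. ∎
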